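# A direct proof of recursive feasibility and mean-square error bounds for multi-step dual control in autonomous search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Yang, Chen and Li gave a feasibility and convergence guarantee for multi-step dual control for exploration and exploitation (MS-DCEE). This paper derives its mean-square form from one estimate, on the cost of appending a step to a plan. We assume their terminal ingredients and bounded inputs. We also make explicit the properties of the predictions on which their argument relies: predictions carry over to the next step, their covariances are bounded, and the increments of their means tend to zero. A telescoping sum then bounds the average mean-square error, and its limit when one exists, by a constant at least $N+1$ times smaller than theirs, where $N$ is the horizon. If the terminal control law is also admissible near the estimated source, the same estimate bounds the limit superior by exactly their constant. No auxiliary problem, asymptotic unbiasedness or continuity of the value function is used. Examples show that the originally printed inequality needs a square on the norm, and that neither the vanishing increments nor the admissibility condition can be omitted.

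## 1 Introduction

A robot sent to locate a gas release has to approach the source while it is still learning where the source is. Existing methods tend to favour one of these two tasks. Control methods such as extremum seeking steer towards high concentration (Liu & Krstic, 2010). Information-driven methods such as infotaxis choose the moves expected to reveal the most (Vergassola, Villermaux, & Shraiman, 2007).

Dual control for exploration and exploitation (DCEE) treats both tasks through one cost, the expected squared distance from the robot to a future estimate of the source (Chen, Rhodes, & Liu, 2021). Tan, Yang, Chen, & Li (2022), cited below as TYCL, added a multi-step horizon, a terminal cost and a terminal set. Their main result, Theorem 9, asserts recursive feasibility and an explicit asymptotic error bound. Later work includes a variant with cooperating estimators (Li, Chen, Yang, & Liu, 2025) and a local analysis of a numerical solver (Dong, Yang, Liu, & Chen, 2026). We know of no shorter proof of Theorem 9. Our comments concern the arXiv text of TYCL; we have not examined the proofs in its journal version.

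The argument of TYCL has three stages. It invokes asymptotic unbiasedness of the estimator, analyses an auxiliary controller whose estimated mean is the true source, and transfers the result by a continuity lemma. Feasibility is proved separately for the two controllers.

The contribution of this paper is a proof that works on the actual controller and never refers to the true source. The terminal law moves the robot together with the estimated mean. Motion of the mean therefore cancels from the tracking error and appears only in the cost of one input. The resulting estimate, Lemma 6, is used in two ways.

- Applied once to the tail of the optimal plan, it gives feasibility and a bound on the average error, hence on the limit of the error if there is one. This needs the design conditions of TYCL, bounded inputs and the properties of the predictions listed in Assumption 3.
- Applied $N$ times to the plan with no inputs, it also gives the constant of TYCL for the limit superior. This needs, in addition, the admissibility condition in Assumption 4.

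Theorem 9 is false exactly as printed, because a square is missing (Example 10). We prove the mean-square statement to which the calculations of TYCL lead. Assumptions 3 and 4 are not listed in that theorem, and Section 3 identifies the steps of its proof that rely on them.

The tools are classical. The terminal law is that of TYCL. Shifting and extending plans is the standard technique of model predictive control (Mayne, Rawlings, Rao, & Scokaert, 2000). Summing a cost inequality is standard in its stochastic version (Lorenzen, Dabbene, Tempo, & Allgöwer, 2017; Hewing, Wabersich, & Zeilinger, 2020). The bound on the limit superior is a localised form of the Lyapunov argument in Appendix C of TYCL.

*Notation:* We write $\|x\|_Q^2=x^TQx$, and $\oplus$ denotes the Minkowski sum. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\preceq$ is the semidefinite order.

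## 2 Problem formulation and motivation

### 2.1 The search model

The position $x_t\in\mathbb R^3$ of the robot and its sensor reading $z_t$ obey

$$x_{t+1}=x_t+u_t,\qquad z_t=M(x_t,p^s)+\text{noise},\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U.$$

Here $p^s$ is the unknown source and $M$ is a plume model, whose form plays no part in the proof. The set $\mathcal U$ is bounded, since the robot's movement per step is limited; Remark 9 treats unbounded $\mathcal U$. No convexity is needed.

Let $\hat p_t$ be distributed according to the posterior of the source given the data $I_t$ collected up to time $t$. Denote its mean by $\bar p_t$ and its covariance by $P_t$. The mean-square error on a given run is

$$D_t=\mathbb E\big[\|x_t-\hat p_t\|^2\mid I_t\big]=\|x_t-\bar p_t\|^2+\operatorname{trace}(P_t).$$

### 2.2 The bound to be established

Fix a horizon $N\ge1$, weights $Q,R,S\succ0$ and a matrix $W$ that bounds the covariances. Put

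$$w=\operatorname{trace}(SW),\qquad B=\left[\frac{N}{\lambda_{\min}(Q)}+\frac{\lambda_{\max}(S)}{\lambda_{\min}^2(Q)}\right]w .$$

TYCL print their conclusion as $\lim_t\mathbb E\|x_t-\hat p_t\|\le B$. The inequalities in their Appendix C concern the squared norm, and they do not show that a limit exists. We therefore bound both $\lim_t D_t$, when it exists, and $\limsup_t D_t$.

## 3 Multi-step dual control and its assumptions

It is convenient to allow plans of every length $n\ge0$. A *plan* $\pi$ consists of inputs $v_0,\dots,v_{n-1}$, positions $y_0,\dots,y_n$ with $y_{k+1}=y_k+v_k$, and means and covariances $(m_k,\Sigma_k)$ for $0\le k\le n$. Its *terminal error* is $e=y_n-m_n$, and its cost is

$$J(\pi)=\sum_{k=0}^{n-1}\Big(\|y_k-m_k\|_Q^2+\operatorname{trace}(Q\Sigma_k)+\|v_k\|_R^2\Big)+\|e\|_S^2+\operatorname{trace}(S\Sigma_n).\tag{1}$$

A plan is *admissible* if all $y_k\in\mathcal X$, all $v_k\in\mathcal U$, and $e$ lies in the terminal set $\mathcal T$. It is *available at time $t$* if $(y_0,m_0,\Sigma_0)=(x_t,\bar p_t,P_t)$ and its later moments are those that the filter predicts for its inputs. Both means and covariances may depend on the inputs, which is the dual effect.

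At time $t$, MS-DCEE minimises $J$ over the admissible, available plans of length $N$ and applies the first input. This is problem (12)–(16) of TYCL. As there, the minimum is taken to be attained whenever the problem is feasible. We write $\pi_t$ for the chosen minimiser and $J_t^*$ for its cost.

The first two assumptions are those of TYCL, together with their conditions on $\mathcal T$.

**Assumption 1.** There are compact sets $\mathcal O\subseteq\mathcal X$ and $\mathcal G$ with $\bar p_t\in\mathcal O$ and $\delta_t=\bar p_{t+1}-\bar p_t\in\mathcal G$ for all $t$.

**Assumption 2.** For some gain $K$,

$$(I+K)^TS(I+K)-S=-Q-K^TRK,\tag{2}$$

$$(I+K)\mathcal T\subseteq\mathcal T,\qquad K\mathcal T\oplus\mathcal G\subseteq\mathcal U,\qquad \mathcal T\oplus\mathcal O\subseteq\mathcal X.\tag{3}$$

Equation (2) implies $S\succeq Q$ and $S\succeq K^TRK$.

We use two operations on plans. The *tail* of a plan is obtained by deleting the entries with index $0$. An *extension* $\pi^+$ of $\pi$, with *increment* $\delta\in\mathcal G$, appends one step of the terminal law:

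$$v_n=Ke+\delta,\qquad m_{n+1}=m_n+\delta\in\mathcal O,\qquad \Sigma_{n+1}\preceq W.\tag{4}$$

TYCL do not specify how future measurements are predicted, so the properties of the predictions have to be hypotheses.

**Assumption 3.**

(a) Every plan of length less than $N$ that is available at time $t$ has an extension available at time $t$. We fix one for each such plan.

(b) The tail of $\pi_t$ is available at time $t+1$.

(c) The increments in (a) have norm at most $d_t$, where $d_t\to0$.

Item (a) applies Assumption 1 and the covariance bound to predicted moments, and takes the terminal law to be well defined. Appendices C and D of TYCL do the same. Item (b) is their identification of the predictions made at consecutive times. It is an idealisation, and Remark 8 relaxes it. Item (c) is weaker than convergence of the predicted means to $p^s$, which their Appendix E uses.

The last assumption is needed only for the limit superior. Let

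$$\ell_t=\|x_t-\bar p_t\|_Q^2+\operatorname{trace}(QP_t).$$

**Assumption 4.** There is $b_0>w$ with the following property. Whenever $\ell_t\le b_0$, extending the length-zero plan $(x_t,\bar p_t,P_t)$ $N$ times gives an admissible plan.

For their auxiliary controller, TYCL take this plan to be admissible at every time, whatever the error (Appendix C, Step 2). By Lemma 6(i) below, Assumption 4 holds as soon as $\mathcal T$ contains the ellipsoid $\{e:\|e\|_Q^2\le b_0\}$.

## 4 Recursive feasibility and convergence

### 4.1 Increments of the Bayesian mean

We first explain why vanishing increments are a natural replacement for asymptotic unbiasedness. Unbiasedness can fail (Example 10), whereas the increments of a bounded Bayesian mean always vanish.

**Lemma 5.** If $p^s$ has an integrable prior, $\bar p_t=\mathbb E[p^s\mid I_t]$, and Assumption 1 holds, then $\delta_t\to0$ almost surely.

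PROOF. See Appendix A.

TYCL identify the increments in the terminal law with the terms $\delta_{t+k}$ of this sequence. Under that identification, Assumption 3(c) holds automatically with $d_t=\sup_{j\ge t}\|\delta_j\|$. Lemma 5 is not otherwise used.

### 4.2 The cost of one more step

Let $\kappa=2\sup_{u\in\mathcal U}\|Ru\|$.

**Lemma 6.** Let Assumption 2 hold, and let $\pi^+$ be an extension of $\pi$ with increment $\delta$.

(i) If $\pi$ is admissible, so is $\pi^+$.

(ii) If the appended input lies in $\mathcal U$, then $J(\pi^+)\le J(\pi)+w+\kappa\|\delta\|$.

PROOF. See Appendix B.

### 4.3 The guarantee for MS-DCEE

**Theorem 7.** Let $\mathcal U$ be bounded, let Assumptions 1–3 hold, and let the MS-DCEE problem be feasible at time $0$.

(i) The problem is feasible at all times.

(ii) The average error satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}D_t\le\frac{\operatorname{trace}(SW)}{\lambda_{\min}(Q)}\le\frac{B}{N+1}.$$

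In particular, $\lim_tD_t\le B/(N+1)$ whenever the limit exists.

(iii) If Assumption 4 also holds, then

$$\limsup_{t\to\infty}D_t\le\left[\frac{N}{\lambda_{\min}(Q)}+\frac{\lambda_{\max}(S)}{\lambda_{\min}^2(Q)}\right]\operatorname{trace}(SW)=B.$$

PROOF. See Appendix C.

By Jensen's inequality, (iii) gives $\limsup_t\mathbb E[\|x_t-\hat p_t\|\mid I_t]\le\sqrt B$. The unsquared bound printed by TYCL therefore also holds, as a limit superior, whenever $B\ge1$.

**Remark 8 (revised predictions).** A new measurement will usually change the predictions. In place of Assumption 3(b), suppose that an extension of the tail of $\pi_t$, with increment of norm at most $d_{t+1}$, becomes available at time $t+1$ once its first $N$ pairs of moments are revised. Suppose also that the revision adds $o(1)$ to its cost. Admissibility does not involve those moments, and inequality (5) below gains only an $o(1)$ term. Theorem 7 thus holds with the same proof.

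**Remark 9 (unbounded inputs).** Boundedness of $\mathcal U$ can be dropped if, as in TYCL, the plan in Assumption 4 is admissible at every time. See Appendix D.

## 5 Example studies

These examples concern the form of the statement and are not used in its proof. The first uses the exact Bayesian filter for the plume model. The other two prescribe the moments directly, to test what follows from the remaining assumptions.

**Example 10 (the square is needed).** Let $\mathcal X$ be the horizontal plane through $0$, and let $\mathcal U=\mathcal T$ be its unit disc. Take

$$N=1,\quad Q=R=I,\quad K=-I,\quad S=2I,\quad \mathcal O=\mathcal G=\{0\},\quad x_0=0,$$

and a uniform prior on the two points $(0,0,\pm\sigma)$.

In the plume model of TYCL, the height of the source enters only through $\|x-p^s\|$. The two points therefore have the same likelihood everywhere on $\mathcal X$, and all actual and predicted posteriors equal the prior. In particular, $\bar p_t=0\ne p^s$, and the robot stays at $0$.

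Assumptions 1–4 hold with $W=\sigma^2I$, so $B=18\sigma^2$. However, $\mathbb E\|x_t-\hat p_t\|=\sigma$, which exceeds $B$ for $0<\sigma<1/18$.

**Example 11 (Assumption 3(c) cannot be omitted).** Keep $N,Q,R,K,S$ as above. Let $W=0$, and let the actual and predicted mean for time $t$ be $(-1)^tp$, where $\|p\|=1$. Take $\mathcal O=\{\pm p\}$, $\mathcal G=\{\pm2p\}$, $\mathcal X=\mathbb R^3$ and $x_0=p$. Let $\mathcal T$ and $\mathcal U$ be the balls about $0$ of radii $10$ and $12$.

The constraints are inactive, and $e_t=x_t-\bar p_t$ obeys $e_{t+1}=(e_t-\delta_t)/3$. Hence $D_t\to1/4$, although $B=0$.

**Example 12 (Assumption 4 cannot be omitted from (iii)).** For every integer $n\ge7$, there is a system with finite $\mathcal U$ that satisfies Assumptions 1–3 and has $B<7$, but for which $\limsup_tD_t\ge n$ and $\lim_tD_t$ does not exist. The robot repeatedly postpones a growing detour until it is forced to take it. Appendix E gives the construction.

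## 6 Conclusion

Under Assumptions 1–3 and with bounded inputs, recursive feasibility of MS-DCEE and a horizon-independent bound on its average error follow from the cost of appending one step to a plan. With Assumption 4, the same estimate gives the mean-square bound of TYCL with its original constant. These bounds measure distance to the posterior estimate. Whether that estimate approaches the true source is a separate question of identifiability.

## Appendix

### A Proof of Lemma 5

The sequence $\bar p_t$ is a bounded martingale, so its increments are orthogonal:

$$\sum_{t<n}\mathbb E\|\delta_t\|^2=\mathbb E\|\bar p_n-\bar p_0\|^2\le(\operatorname{diam}\mathcal O)^2 .$$

Thus $\sum_t\|\delta_t\|^2<\infty$ almost surely. ∎

### B Proof of Lemma 6

By (4), the new terminal error is $e+v_n-\delta=(I+K)e$. If $e\in\mathcal T$, the three inclusions in (3) give $(I+K)e\in\mathcal T$, $v_n\in\mathcal U$ and $y_{n+1}=(I+K)e+m_{n+1}\in\mathcal X$. This proves (i).

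By (2), $\|e\|_Q^2+\|(I+K)e\|_S^2-\|e\|_S^2=-\|Ke\|_R^2$. Since $Ke=v_n-\delta$, definition (1) gives

$$J(\pi^+)-J(\pi)=\|v_n\|_R^2-\|v_n-\delta\|_R^2+\operatorname{trace}(S\Sigma_{n+1})-\operatorname{trace}\big((S-Q)\Sigma_n\big).$$

The first two terms together are at most $2v_n^TR\delta\le\kappa\|\delta\|$. The first trace is at most $w$, and the second is nonnegative because $S\succeq Q$. This proves (ii). ∎

### C Proof of Theorem 7

Put $w_t=w+\kappa d_t$, so that $w_t\to w$. Put $\gamma=\lambda_{\max}(S)/\lambda_{\min}(Q)$, so that $\gamma\ge1$, $S\preceq\gamma Q$ and $B=(N+\gamma)w/\lambda_{\min}(Q)$.

*Step 1: feasibility.* Suppose the problem is feasible at time $t$. The tail of $\pi_t$ is admissible, is available at time $t+1$, and costs $J_t^*-\ell_t-\|u_t\|_R^2$. Extend it once. By Lemma 6, the problem is feasible at time $t+1$ and

$$J_{t+1}^*\le J_t^*-\ell_t+w_{t+1}.\tag{5}$$

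Induction gives (i).

*Step 2: the average.* Summing (5) and using $J_n^*\ge0$ gives

$$\lambda_{\min}(Q)\sum_{t<n}D_t\le\sum_{t<n}\ell_t\le J_0^*+\sum_{t<n}w_{t+1}.$$

Divide by $n$ and let $n\to\infty$ to obtain (ii).

*Step 3: the limit superior.* Fix $b\in(w,b_0]$ and put $\varepsilon=(b-w)/2$. From some time on, $w_t\le b-\varepsilon$; consider only such times.

If $\ell_t>b$, then (5) gives $J_{t+1}^*\le J_t^*-\varepsilon$.

If $\ell_t\le b$, extend the length-zero plan $N$ times. It starts with cost at most $\gamma\ell_t$, so Assumption 4 and Lemma 6(ii) give $J_t^*\le\gamma\ell_t+Nb$. Then (5) gives $J_{t+1}^*\le(\gamma-1)\ell_t+(N+1)b\le(N+\gamma)b$.

In both cases,

$$J_{t+1}^*\le\max\{J_t^*-\varepsilon,\ (N+\gamma)b\}.$$

Hence $\lambda_{\min}(Q)D_t\le J_t^*\le(N+\gamma)b$ for all large $t$. Letting $b\downarrow w$ proves (iii). ∎

### D Proof of Remark 9

Let $\eta=\|\delta\|_R$. Since $\|Ke\|_R^2\le\|e\|_S^2\le J(\pi)$, the input terms in Appendix B satisfy

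$$\|Ke+\delta\|_R^2-\|Ke\|_R^2\le\eta\,(1+J(\pi))+\eta^2 .$$

Thus $J(\pi^+)\le(1+o(1))J(\pi)+w+o(1)$ as $t\to\infty$.

Extending the length-zero plan $N$ times gives $J_t^*\le C(1+\ell_t)$ for a constant $C>1$. Extending the tail once then gives

$$J_{t+1}^*\le(1+o(1))(1-1/C)J_t^*+O(1).$$

So $J_t^*$ is bounded, and hence so are $\ell_t$ and the costs of all plans used in Appendix C. Each extension there adds at most $w+o(1)$, which is all that the proof requires. ∎

### E Construction for Example 12

Take $N=2$, $Q=I$, $R=rI$, $K=-I$, $S=(1+r)I$ and $\operatorname{trace}(W)=2$. Then $B=2(1+r)(3+r)<7$ for small $r>0$. Let all means be $0$, let $\mathcal O=\mathcal G=\{0\}$, and let $\mathcal X$ be the nonnegative orthant. For $0\le j\le n$ and small $\tau>0$, put

$$g_j=(j\tau,0,0),\qquad h_j=(0,\sqrt j,0),\qquad c_j=h_j-g_j,$$

$$\mathcal T=\{h_j\}_j,\qquad \mathcal U=\{g_1\}\cup\{c_j\}_j\cup\{-h_j\}_j .$$

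Let the actual or predicted covariance be $0$ if one of the two preceding inputs is $g_1$, and $W$ otherwise. Assumptions 1–3 hold. Start at $x_0=0$.

Call the second coordinate the *height*. Up to a term common to all plans and an error $O(r+\tau^2)$, a plan costs the sum of its two squared predicted heights and the traces of its two predicted covariances. Call this sum the *reduced cost*. There are finitely many plans, so strict inequalities between reduced costs persist for the exact costs when $r$ and $\tau$ are small.

- **At $g_j$ with $j<n$.** The only admissible plan using $g_1$ has inputs $(g_1,c_{j+1})$ and reduced cost $j+1$. Every other admissible plan ends with covariance $W$. It also reaches height at least $\sqrt j$, since $\sqrt i+\sqrt{j-i}\ge\sqrt j$. Its reduced cost is therefore at least $j+2$, and the robot moves to $g_{j+1}$.
- **At $g_n$.** No admissible plan uses $g_1$, so all have the same covariances. The reduced cost is minimised only by $(c_n,-h_n)$ and $(0,c_n)$. The exact cost of the first is smaller by $n^2\tau^2$, and the robot moves to $h_n$.
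- **At $h_n$.** Admissible plans use only inputs $-h_i$. The best is $(-h_n,0)$, and the robot returns to $0$.

The motion is periodic, with $D_t=n$ at $h_n$ and $D_t=2$ at $0$. ∎

## References

Chen, W.-H., Rhodes, C., & Liu, C. (2021). Dual control for exploitation and exploration (DCEE) in autonomous search. *Automatica*, 133, 109851.

Dong, S., Yang, H., Liu, Q., & Chen, W.-H. (2026). Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation. arXiv:2605.22431.

Hewing, L., Wabersich, K. P., & Zeilinger, M. N. (2020). Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119. arXiv:1812.06860.

Li, Z., Chen, W.-H., Yang, J., & Liu, C. (2025). Cooperative active learning-based dual control for exploration and exploitation in autonomous search. *IEEE Transactions on Neural Networks and Learning Systems*.

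Liu, S.-J., & Krstic, M. (2010). Stochastic source seeking for nonholonomic unicycle. *Automatica*, 46(9), 1443–1453.

Lorenzen, M., Dabbene, F., Tempo, R., & Allgöwer, F. (2017). Constraint-tightening and stability in stochastic model predictive control. *IEEE Transactions on Automatic Control*, 62(7). arXiv:1511.03488.

Mayne, D. Q., Rawlings, J. B., Rao, C. V., & Scokaert, P. O. M. (2000). Constrained model predictive control: Stability and optimality. *Automatica*, 36(6), 789–814.

Tan, Y., Yang, J., Chen, W.-H., & Li, S. (2022). Multi-step dual control for exploration and exploitation in autonomous search with convergence guarantee. arXiv:2203.06440.

Vergassola, M., Villermaux, E., & Shraiman, B. I. (2007). 'Infotaxis' as a strategy for searching without gradients. *Nature*, 445, 406–409.
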